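# Depth and Linear-Time Exact Sampling of Directed Acyclic Graphs from Symmetric Modular Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study random directed acyclic graphs (DAGs) whose probability is a product of node-wise weights that depend only on the number of parents. We ask how many root layers such a DAG has, and whether wide layers make it costly to sample. For the uniform distribution on $n$-node DAGs of maximum indegree $d\ge 2$, we prove that the number of layers is asymptotic to $c\,(d-1)^{1/3}n^{2/3}$, where $c\approx1.58$ is given by an integral of the Airy function. This is a case of a general limit law that also covers other standard structure priors. A typical node thus lies in a layer of size of order $n^{1/3}$. Nevertheless, we give an exact sampler for arbitrary weights that takes $O(n\log^2 n)$ time for preprocessing and expected time linear in the size of the DAG per sample. The previous bounds were $O(n^3)$ and $O(n^2)$, even for uniform DAGs of maximum indegree two.

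## 1 INTRODUCTION

Draw a DAG uniformly from those with $n$ labeled nodes and at most $d$ parents per node. Remove its roots, then the roots of what remains, and so on. How many layers come off, how wide are they, and does their width make the DAG expensive to draw? We answer these questions in the setting of *symmetric modular* distributions, where a node with $j$ parents contributes a factor $w(j)$ to the probability.

Such distributions are common priors for the structure of a Bayesian network (Friedman and Koller, 2003). The number of layers, or *depth*, is the number of nodes on a longest directed path. It tells how long a chain of dependencies the prior anticipates.

Two extreme cases are classical. For $d=1$ the DAG is a forest, whose depth is of order $\sqrt n$ (Rényi and Szekeres, 1967). Without an indegree bound the depth is about $0.764n$ (McKay, 1989). For fixed $d\ge2$ we know of depth results only for other models, such as recursively grown DAGs, where the depth is logarithmic (Broutin and Fawzi, 2012). The closest work is enumerative: the Airy function governs the number of compacted trees (Elvey Price et al., 2021) and the probability that a sparse random digraph is acyclic (Dovgal et al., 2024).

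Thin layers have been the key to fast sampling. Kuipers and Moffa (2015) used them for unconstrained uniform DAGs, for which Gabryelski et al. (2026) recently gave an optimal exact sampler. Pépin and Viola (2025) treat a prescribed number of edges. For general symmetric weights, the best bounds we know of are those of Talvitie et al. (2019): $O(n^3)$ for preprocessing and $O(n^2)$ per sample. They use thin layers to speed up preprocessing when all weights are comparable, but that argument gives nothing under an indegree bound.

We show that the layers are then really wide, and we determine their limit distribution and their number. We also show that wide layers are no obstacle: every symmetric modular distribution can be sampled in linear time after nearly linear preprocessing.

Section 2 states the results and outlines the ideas. Sections 3 and 4 prove the two theorems, and Section 5 discusses their practical reach.

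## 2 OVERVIEW

### 2.1 PROBLEMS

Let $V$ be a set of $n$ nodes, and write $G_i$ for the parent set of node $i$ in $G$. The computational problem is that of Talvitie et al. (2019).

SYMMETRIC DAG SAMPLING
*Input:* Nonnegative weights $w(0),\dots,w(n-1)$ with $w(0)>0$.
*Output:* A DAG $G$ on $V$, with probability proportional to $\prod_i w(|G_i|)$.

The structural problem is to describe the *root-layering* of $G$, that is, the ordered partition of $V$ obtained by repeatedly removing all roots.

Both answers involve the numbers
$$\Delta_0:=w(0),\qquad \Delta_t:=\sum_{j=1}^t\binom{t-1}{j-1}w(j)\quad(1\le t<n).$$
Note that $\Delta_1\le\Delta_2\le\cdots$. Put $u_t:=\Delta_0+\dots+\Delta_{t-1}$, and let $t^*$ be the largest maximizer of $t/u_t$ over $1\le t\le n$.

### 2.2 MODEL OF COMPUTATION

We use the word RAM with $\Theta(\log n)$-bit words and unit-cost random words. Each weight is a floating-point number of $O(1)$ words. We only need the weights to be rationals of polynomial length whose floating-point roundings are at hand, so weights such as $1/\binom{n-1}{j}$ are covered too.

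### 2.3 RESULTS

**Theorem 1.** *There is an exact algorithm for* SYMMETRIC DAG SAMPLING *that preprocesses the weights in time $O(n\log^2 n)$ and then draws each DAG in expected time $O(n+m)$, where $m$ is the expected number of edges.*

The sampling time is optimal, since it matches the size of the output.

For the limit law we let $n\to\infty$ and allow the weights to depend on $n$. Put $\lambda_t:=\ln(\Delta_t/\Delta_{t-1})$.

**Definition 1.** The weights are *regular* if there are a continuous function $\varphi:(0,1)\to(0,\infty)$ and constants $K$ and $\tau$ such that

- (R1) $n\lambda_t-\varphi(t/n)\to0$, uniformly for $t/n$ in compact subsets of $(0,1)$;
- (R2) $\Delta_{t-1}>0$ and $\lambda_t\le K/\min\{t,n-t\}$ whenever $K\le t\le n-K$;
- (R3) $t^*/n\to\tau$.

Let $-\omega\approx-2.338$ be the largest zero of the Airy function $\mathrm{Ai}$. Let $\zeta$ be a random variable with density proportional to $\mathrm{Ai}(x-\omega)^2$ on $x>0$, and put $\kappa:=\mathbb E[1/\zeta]\approx0.835$. List the nodes layer by layer, and let $S_t$ be the size of the layer containing the $t$th node.

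**Theorem 2.** *For regular weights,*
$$\frac{\mathrm{depth}(G)}{n^{2/3}}\;\longrightarrow\;\kappa\int_\tau^1\big(2\varphi(x)\big)^{1/3}\,dx\qquad\text{in probability.}$$
*Moreover, for each $x\in(\tau,1)$, the variable $(2\varphi(x)/n)^{1/3}S_{\lceil xn\rceil}$ converges in distribution to $\zeta$.*

**Corollary 3.** *The limit takes the following values.*

| Weights | $\varphi(x)$ | $\tau$ | Limit of $\mathrm{depth}(G)/n^{2/3}$ |
|---|---|---|---|
| fixed, with largest allowed indegree $d\ge2$ | $(d-1)/x$ | $0$ | $\frac32\kappa\,(2d-2)^{1/3}$ |
| $w(j)=1/\binom{n-1}{j}$ | $2/(1-x)$ | $1/2$ | $\frac32\kappa$ |
| $w(j)=(\gamma/n)^j$, $\gamma>1$ | $\gamma$ | $1/\gamma$ | $\kappa\,(2\gamma)^{1/3}(1-1/\gamma)$ |

### 2.4 OUTLINE

We remove the nodes one at a time through a queue. The queue length is a random walk that must stay nonnegative and is penalized by the area under it. This is the familiar encoding by parking functions. Spencer (1997) used it for connected graphs, and Priez (2015) related acyclic automata to generalized parking functions. Theorem 2 follows by comparing the walk locally with a homogeneous one, to which a limit theorem of Ioffe et al. (2015) applies, and by bounding the number of thin layers.

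Under an indegree bound, the queue length ranges over order $n^{1/3}$ values. A dynamic programming table truncated to this range would still have order $n^{4/3}$ entries. We therefore inspect the walk only rarely when it is high:

**Step 1 (Preprocess)** Tabulate the weights of *skeletons*, in which a walk at height $y$ advances up to about $y^2/\log n$ steps at once.

**Step 2 (Sample path)** Draw a skeleton and fill in its gaps freely. Repeat if the walk goes negative.

**Step 3 (Sample DAG)** Draw the parent sets given the walk.

Taking long steps far from a boundary is an old idea (Muller, 1956), also used in FFT-based stencil computations (Ahmad et al., 2021). Here the relevant vectors are short enough for direct summation, so all arithmetic stays nonnegative. We follow Talvitie et al. (2019) in using low precision unless a random number falls too close to a threshold.

### 2.5 NOTATION

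We assume that $n$ is large. Let $L:=\lceil C\ln n\rceil$ for a constant $C\ge5$ chosen later, and put
$$\delta(\ell):=2\sqrt{L(\ell+L)}.$$
By Bernstein's inequality, a Poisson or binomial variable $B$ with mean at most $\ell$ satisfies
$$\Pr\big(|B-\mathbb EB|>\delta(\ell)\big)\le2e^{-L}.\tag{1}$$
The function $\delta$ is increasing, $\delta(\ell)/\ell$ is decreasing, and for $a\ge0$,
$$\delta(2\ell)\le\sqrt2\,\delta(\ell),\qquad \delta\big(\ell+a\delta(\ell)\big)\le\sqrt{1+2a}\;\delta(\ell).\tag{2}$$

## 3 PROOF OF THEOREM 1

A *path* is an integer sequence $0=N_0\le N_1\le\dots\le N_n=n$. Its increments are $X_t:=N_{t+1}-N_t$, its *heights* are $Y_t:=N_t-t$, and its weight is
$$W(N):=\prod_{t=0}^{n-1}\frac{\Delta_t^{X_t}}{X_t!}.$$
It is *valid* if all heights are nonnegative. Let $\pi$ be the distribution on valid paths proportional to $W$.

Given a DAG, start a list with its roots and give them label $0$. For $t=1,2,\dots$, let $v_t$ be the $t$th node of the list. Append, with label $t$, every node $i$ with $v_t\in G_i\subseteq\{v_1,\dots,v_t\}$. Nodes with equal labels are listed in a fixed order of $V$. Let $N_t$ be the number of labels less than $t$.

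**Lemma 4.** *The path $N$ of the random DAG has distribution $\pi$. Given $N$, the labels are assigned to the nodes uniformly at random. Given the labels, the parent sets are independent, and a node with label $t\ge1$ has parent set $P$, where $v_t\in P\subseteq\{v_1,\dots,v_t\}$, with probability $w(|P|)/\Delta_t$. The layers are consecutive segments of the list, and a layer starting at position $s$ has size $Y_s+1$.*

*Proof.* By acyclicity, some node outside $\{v_1,\dots,v_{t-1}\}$ has all its parents in that set. Hence $v_t$ exists and $N_t\ge t$.

Conversely, take any labeling with a valid path and sort the nodes by label. Validity says that $v_k$ has a label less than $k$. So every choice of parent sets of the stated form gives a DAG, and by induction on $t$ the procedure recovers the labeling from it. These DAGs have total weight $\prod_t\Delta_t^{X_t}$, and a path arises from $n!/\prod_tX_t!$ labelings. This proves the distributional claims.

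Finally, suppose the first few layers consist of $v_1,\dots,v_{s-1}$. The nodes with all parents in these layers are those with label less than $s$, namely $v_1,\dots,v_{N_s}$. So the next layer has size $N_s-s+1$. ∎

### 3.1 TYPICAL PATHS

Put $z:=t^*/u_{t^*}$, and define the *center* by $c_t:=zu_t$ for $t\le t^*$ and $c_t:=t$ for $t\ge t^*$. We have $zu_t\ge t$ for all $t$, with equality at $t^*$. Since $\Delta_1\le\Delta_2\le\cdots$, it follows that $z\Delta_t\le1$ for $1\le t<t^*$ and $z\Delta_t\ge1$ for $t\ge t^*$. Thus
$$\mu_t:=c_{t+1}-c_t=z_t\Delta_t,\qquad\text{where } z_0:=z,\quad z_t:=\min\{z,1/\Delta_t\}\ \ (t\ge1).$$
In particular, $c_t\ge t$, and $\mu_t\le1$ for $t\ge1$. The *tilts* $\theta_t:=\ln(z_{t-1}/z_t)$ are nonnegative. They vanish for $t<t^*$ and equal $\lambda_t$ for $t>t^*$. Summation by parts gives
$$W(N)\ \propto\ \prod_{t=0}^{n-1}\frac{\mu_t^{X_t}}{X_t!}\ \exp\Big(-\sum_{t=1}^{n-1}\theta_tY_t\Big).\tag{3}$$

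More generally, a *bridge* is a distribution of the form (3) on a time interval, with prescribed end heights and a *floor*, that is, a lower bound on the heights. Conditionally on the path outside an interval, $\pi$ is a bridge inside it.

**Lemma 5.** *Raising the end heights, raising the floor, and lowering the tilts make a bridge stochastically larger.*

*Proof.* Let $\nu$ be the original bridge and $\nu'$ the modified one. By the inequality of Holley (1974), which allows zero weights (Ahlswede and Daykin, 1978), it suffices that
$$\nu(N)\,\nu'(N')\le\nu(N\wedge N')\,\nu'(N\vee N')$$
for pointwise minima and maxima. This holds factor by factor. For the increments it follows from the log-concavity of $k\mapsto\mu^k/k!$, and for the tilts and the constraints it is immediate. ∎

Let $\mathbb P$ be the law of the *free walk*, in which the $X_t$ are independent Poisson variables with means $\mu_t$. We need the enumeration of parking functions (Konheim and Weiss, 1966): exactly
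$$(y+1)(\ell+1)^{\ell-y-1}\tag{4}$$
sequences of $\ell-y$ labels from $\{0,\dots,\ell-1\}$ have at least $i-y$ labels below $i$ for every $i\le\ell$.

Taking $y=0$, we see that $\ell$ uniform labels give a valid path with probability at least $1/\ell$. Adding labels or decreasing them only helps. Hence, for $t\ge t^*$ and $0\le y\le n-t$,
$$\mathbb P(Y_r\ge0\ \ \forall r\le t\mid Y_t=y)\ge\tfrac1n,\qquad \mathbb P(Y_r\ge0\ \ \forall r\ge t\mid Y_t=y,\,Y_n=0)\ge\tfrac1n.\tag{5}$$
Indeed, in the first case there are $t+y$ independent labels, each below $r$ with probability $c_r/t\ge r/t$. In the second case the initial height acts as $y$ labels of the least possible value.

Put $\xi_t:=N_t-c_t$. Call a valid path *typical* if

- (T1) $|\xi_t-\xi_s|\le4\delta(t-s)$ for all $1\le s<t\le n$;
- (T2) $(\theta_s+\dots+\theta_t)\min_{s\le r\le t}Y_r\le L$ for all $t^*\le s\le t<n$.

**Proposition 6.** *For all weights, a path drawn from $\pi$ is typical with probability $1-O(n^4e^{-L})$.*

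*Proof.* Let $s=0$ or $s\ge t^*$, and condition on $Y_s=y$. On $[s,n]$, raise the floor and the final height to $y$, and remove the tilts. Up to a shift, the result is the free walk conditioned to stay nonnegative and to end at zero. By (5) and Stirling's formula, that event has probability $\Omega(n^{-3/2})$. Lemma 5 and (1) give, for $t>s$,
$$\pi\big(\xi_t-\xi_s>\delta(c_t-c_s)\big)=O(n^{3/2}e^{-L}).$$
For $t\ge t^*$ the same bound holds for $\xi_s-\xi_t$. To see this, condition on $Y_t=y$, raise the floor and the initial height on $[0,t]$ to $y$, and remove the tilts. This settles (T1) for $s\ge t^*$, with $\delta$ in place of $4\delta$. It also lets us assume $Y_{t^*}\le\delta(t^*)$.

Next let $1\le s<t\le t^*$ and $\ell:=t-s$, and condition on $Y_{t^*}=y\le\delta(t^*)$. There are no tilts before $t^*$, so by (5) we may ignore the floor at the cost of a factor $n$ in probability. Then $N_t-N_s$ is binomial with mean $(c_t-c_s)(1+y/t^*)$. This exceeds $c_t-c_s\le\ell$ by at most $\ell\,\delta(t^*)/t^*\le\delta(\ell)$. By (1) and (2), we have $|\xi_t-\xi_s|\le3\delta(\ell)$ except with probability $2ne^{-L}$. For $s<t^*<t$, add the two bounds.

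For (T2), put $\Theta:=\theta_s+\dots+\theta_t$ and let $h$ be a positive integer. We claim that
$$\pi\Big(\min_{s\le r\le t}Y_r\ge h\Big)\le n^2e^{-\Theta h}.$$
By Lemma 5 we may remove the tilts outside $[s,t]$. The marginal weight of a segment $(Y_s,\dots,Y_t)$ is then its own weight times $\alpha(Y_s)\beta(Y_t)$. Here $\alpha$ and $\beta$ are the free probabilities of a nonnegative prefix ending, and a nonnegative suffix starting, at the given height. By (5), they lie between $1/n$ and $1$ times
$$\Pr\big(\mathrm{Poisson}(s)=s+y\big)\quad\text{and}\quad\Pr\big(\mathrm{Poisson}(n-t)=n-t-y\big),$$
respectively. Both expressions are nonincreasing in $y\ge0$. So lowering the segment by $h$ is an injection that multiplies the marginal weight by at least $e^{\Theta h}/n^2$, which proves the claim. Take $h=\lfloor L/\Theta\rfloor+1$ if $\Theta>0$, and finish with a union bound over all pairs $s,t$. ∎

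### 3.2 SKELETONS

For $t\ge2$, let $b_t$ be the largest power of two dividing $t-1$, and put $t':=\min\{t+b_t,n\}$.

The *skeleton* of a path is a sequence of points $(t,N_t)$, read backwards from $t=n$ to $t=1$. From time $t$ it jumps to time $s=t-\ell$, where $\ell$ is the largest power of two such that
$$\ell\le b_t\quad\text{and}\quad13\,\delta(\ell)\le Y_t,$$
and $\ell=1$ if there is none. After a shift by one, every jump $[s,t]$ is a dyadic interval.

The following definitions leave room for rounding errors. Fix integers $\hat c_t$ with $|\hat c_t-c_t|\le1$. Mark each dyadic interval $[s,t]$ of length $\ell$ as *flat* or not, so that
$$\text{flat}\ \Rightarrow\ \frac{z_s}{z_{t-1}}\le1+\frac{2\delta(\ell)}{\ell},\qquad\text{not flat}\ \Rightarrow\ \frac{z_s}{z_{t-1}}>1+\frac{\delta(\ell)}{\ell}.$$
Intervals of length one are necessarily flat. A skeleton is *admissible* if all its points have nonnegative height and

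- (S1) every jump is over a flat interval;
- (S2) every jump satisfies $|N_t-N_s-(\hat c_t-\hat c_s)|\le5\delta(t-s)$;
- (S3) every point with $t\ge2$ satisfies $|N_t-(t'-\hat c_{t'}+\hat c_t)|\le24\,\delta(b_t)$.

The jump rule looks only at skeleton points. By the multinomial theorem, the paths with a given skeleton, valid or not, therefore have total weight
$$\frac{u_1^{N_1}}{N_1!}\prod_{\text{jumps }[s,t]}\frac{(u_t-u_s)^{N_t-N_s}}{(N_t-N_s)!}.\tag{6}$$
To draw one of them in proportion to $W$, we *fill in* each jump with $N_t-N_s$ independent labels $r\in\{s,\dots,t-1\}$, chosen in proportion to $\Delta_r$.

**Lemma 7.** *(a) Every typical path has an admissible skeleton. (b) Filling in an admissible skeleton of positive weight gives a valid path with probability at least $1-2ne^{-L}$.*

*Proof.* (a) Condition (S2) follows from (T1).

For (S1), suppose that a jump $[s,t]$ of length $\ell\ge2$ is not flat, and write $\delta=\delta(\ell)$. Then
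$$\theta_{s+1}+\dots+\theta_{t-1}=\ln(z_s/z_{t-1})>\delta/(\ell+\delta).$$
The tilts vanish before $t^*$, so (T2) gives an $r\ge t^*$ with $s<r<t$ and $Y_r\le L(\ell+\delta)/\delta\le\delta$. By (T1) we get $Y_t\le5\delta$, which contradicts the jump rule.

For (S3), let $t\ge2$ be a skeleton time and $b:=b_t$. We claim that $Y_{t'}\le13\,\delta(2b)$. This is trivial if $t'=n$. Otherwise, the jump covering $[t'-1,t']$ is dyadic, so it either lies in $[t,t']$ or contains $[t-b,t']$. The latter is impossible because $t$ is a skeleton time. Thus a jump of length at most $b$ starts from $t'$, although $b_{t'}\ge2b$, and the claim follows. Now (T1) and (2) give
$$|N_t-(t'-c_{t'}+c_t)|=|Y_{t'}+\xi_t-\xi_{t'}|\le(13\sqrt2+4)\,\delta(b)<23\,\delta(b).$$
Replacing $c$ by $\hat c$ adds at most $2\le\delta(b)$.

(b) Consider a jump $[s,t]$ of length $\ell\ge2$ and a time $r$ inside it. We may assume $u_t>u_s$, since otherwise $N_r=N_t$. The variable $N_t-N_r$ is binomial. By (S2), its mean is at most
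$$(c_t-c_s+6\delta)\,\frac{u_t-u_r}{u_t-u_s}\ \le\ \frac{z_s}{z_{t-1}}(c_t-c_r)+6\delta\ \le\ t-r+8\delta.$$
Here we used $c_t-c_s\le z_s(u_t-u_s)$, then $z_{t-1}(u_t-u_r)\le c_t-c_r\le t-r$, and flatness. By (1) and (2), we have $N_t-N_r\le t-r+13\delta$ except with probability $2e^{-L}$. In that case $Y_r\ge Y_t-13\delta\ge0$. Sum over $r$. ∎

### 3.3 PRECOMPUTATION

Even evaluating the $\Delta_t$ directly takes quadratic time. A plain FFT does not give relative accuracy, because the terms can differ exponentially. We instead use blockwise low-rank expansions, in the spirit of the fast Gauss transform (Greengard and Strain, 1991).

**Lemma 8.** *For every constant $q$, all the $\Delta_t$ can be computed with relative error $O(n^{-q})$ in time $O(n\log^2n)$.*

*Proof.* The number $\Delta_{t+1}$ is the sum of row $t$ of the matrix $E_{tj}:=\binom tjw(j+1)$. We consider only nonzero entries and rows.

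First we locate the entries that matter. Let $\phi(k)$ be a sum of nondecreasing fixed-point approximations of $\log_21,\dots,\log_2k$, each accurate to $1/n$. Then
$$e_{tj}:=\lfloor\log_2w(j+1)\rfloor+\phi(t)-\phi(j)-\phi(t-j)=\log_2E_{tj}+O(1).$$
Since $\phi$ is convex, $e_{tj'}-e_{tj}$ is nondecreasing in $t$ for $j<j'\le t$. Hence the largest maximizer $j^*(t)$ of $e_{tj}$ is nondecreasing in $t$. All the $j^*(t)$ are found in time $O(n\log n)$ by the standard method of solving the middle row and recursing.

Call an entry *significant* if $e_{tj}-e_{tj^*(t)}\ge-(q+1)\lceil\log_2n\rceil$. The other entries make up an $O(n^{-q})$ fraction of each row. By the same monotonicity, $e_{tj}-e_{tj^*(t)}$ is nondecreasing in $t$ while $j^*(t)\le j$, and nonincreasing once $j^*(t)>j$. So the significant entries of a column form at most two intervals, which binary search finds.

Cut these intervals into $O(\log n)$ dyadic pieces. For each dyadic row interval $I$, let $J$ be the set of columns that have $I$ as a piece. The blocks $I\times J$ partition the significant entries, and $\sum(|I|+|J|)=O(n\log n)$.

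Now fix a block, with first row $t_0$ and first column $j_0$. Write $i=t-t_0$, $x=j-j_0$, and $v=t_0-j_0$. Vandermonde's identity gives
$$\frac{E_{tj}E_{t_0j_0}}{E_{tj_0}E_{t_0j}}=\frac{\binom{v+i}{x}}{\binom vx}=\sum_{r\ge0}T_r,\qquad T_r:=\binom ir g_{jr},\quad g_{jr}:=\frac{\binom v{x-r}}{\binom vx}.$$
All four entries are significant, so the sum is at most $2^R$ for an integer $R=O(\log n)$. We have $T_0=1$, and until the terms vanish,
$$r\,\frac{T_r}{T_{r-1}}=\frac{(i-r+1)(x-r+1)}{v-x+r}$$
is nonincreasing in $r$. From $T_R\le2^R$ we get $T_R\le2T_{R-1}$, and therefore $T_r\le T_{r-1}/2$ for $r\ge4R$. Truncating at $r=4R+\lceil q\log_2n\rceil$ thus causes relative error at most $n^{-q}$. With this truncation, the row sums
$$\sum_{j\in J}E_{tj}=\frac{E_{tj_0}}{E_{t_0j_0}}\sum_r\binom{t-t_0}{r}\sum_{j\in J}E_{t_0j}\,g_{jr}\qquad(t\in I)$$
take $O((|I|+|J|)\log n)$ operations. These are additions, multiplications, and divisions of positive numbers, so $O(\log n)$-bit mantissas suffice. ∎

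The approximate $\Delta_t$ give $z$, the $z_t$, the $\hat c_t$, and the marking of flat intervals in $O(n)$ more time. The formulas $z=\max_tt/u_t$ and $z_t=\min\{z,1/\Delta_t\}$ do not require knowing $t^*$.

Let $f(t,a)$ be the total weight (6) of the admissible continuations of a skeleton from the point $(t,a)$. Then $f(1,a)=u_1^a/a!$ for $a\ge1$, and
$$f(t,a)=\sum_k\frac{(u_t-u_s)^k}{k!}\,f(s,a-k).\tag{7}$$
Here $s$ is given by the jump rule and $k\ge0$ ranges over the values allowed by (S2). We set $f(t,a)=0$ if $a<t$, if (S3) fails, or if $[s,t]$ is not flat.

**Proposition 9.** *For every constant $q$, the nonzero values of $f$ can be computed with relative error $O(n^{-q})$ in time $O(n\log^2n)$.*

*Proof.* For each dyadic interval of length $\ell$, compute $u_t-u_s$ as a sum of $\Delta$-values, and tabulate $(u_t-u_s)^k/k!$ for $k\le\ell+6\delta(\ell)$. This takes $O(n\log n)$ time in total.

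At time $t\ge2$, condition (S3) leaves $O(\delta(b_t))$ points, and (S2) leaves $O(\delta(b_t))$ terms for each. Since $\sum_tb_t=O(n\log n)$, the number of terms is of order
$$\sum_tL(b_t+L)=O(n\log^2n).$$
The recurrence is linear, has nonnegative coefficients, and has depth at most $n$. Relative errors thus grow by only a polynomial factor, which Lemma 8 absorbs with a larger constant. ∎

### 3.4 SAMPLING

Let $\mathcal A$ be the set of paths with an admissible skeleton, and let $\varepsilon:=1-\pi(\mathcal A)$. By Proposition 6 and Lemma 7(a), $\varepsilon=O(n^{4-C})$. We first describe the sampler with exact probabilities.

With probability $1-\varepsilon$, draw a skeleton by backtracking (7) from $(n,n)$, fill it in, and repeat until the path is valid. This yields $\pi(\cdot\mid\mathcal A)$, after $O(1)$ expected trials by Lemma 7(b).

With probability $\varepsilon$, draw instead from $\pi$ conditioned on the complement of $\mathcal A$. For this, use ordinary dynamic programming backwards in time. A state consists of the current point, the latest skeleton point, and a bit recording whether admissibility has failed. There are $O(n^4)$ states, and the same table gives $\varepsilon$ exactly.

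The resulting path has distribution $\pi$. Assign the labels by a random permutation and draw the parent sets as in Lemma 4. For a node with label $t\ge1$, choose the size $j$ with probability $\binom{t-1}{j-1}w(j)/\Delta_t$. Then take $v_t$ and $j-1$ uniformly chosen earlier nodes.

We make each nonuniform choice by comparing a uniform random number with cumulative probabilities. In the first branch, the costs are as follows.

- Scanning (7) in increasing order of $k$ takes $O(1+k)$ time, and the chosen values of $k$ sum to at most $n$.
- Filling in a jump of length $\ell$ with $k$ labels takes $O(\ell+k)$ expected time with a guide table (Devroye, 1986, Ch. III).
- Scanning the sizes $j=1,2,\dots$ takes $O(j)$ time. So does choosing the parents, by a partial shuffle of an array that is afterwards restored.

The total is $O(n+m)$ in expectation.

It remains to deal with precision. All probabilities above are rationals of polynomial length. So, for some constant $q_0$, we can compute them all exactly, and also run the second branch, in expected time $O(n^{q_0})$. This constant depends neither on $C$ nor on the working precision. Choose $C\ge q_0+5$, and preprocess with relative error $O(n^{-q_0-2})$.

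For each choice, draw only $O(\log n)$ leading bits of the uniform number. Compare them with the approximate cumulative probabilities, taking $0$ as the approximation of $\varepsilon$. The error bounds leave the outcome undecided with probability $O(n^{-q_0-1})$. Only then do we compute exactly and reveal further bits of the same number. Every choice thus has exactly the intended distribution, at $O(1)$ extra expected cost. The second branch also costs $O(1)$ in expectation. Theorem 1 follows.

## 4 PROOF OF THEOREM 2

Assume that the weights are regular. We take $C=5$, so the path is typical with probability $1-O(1/n)$. The starting point is the identity
$$\mathrm{depth}(G)=\sum_{t=1}^n1/S_t.\tag{8}$$
We find the limit of each term, and then show that thin layers contribute little.

Let $H(M,\lambda)$ be the midpoint height of the bridge of length $2M$ with unit rates, constant tilt $\lambda$, and floor and end heights zero. The following is the one-point marginal of Theorem A of Ioffe et al. (2015), for a linear potential and steps $\mathrm{Poisson}(1)-1$. The limit is the stationary law of the diffusion of Ferrari and Spohn (2005).

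**Theorem 10** (Ioffe et al., 2015). *If $\lambda\to0$ and $M\lambda^{2/3}\to\infty$, then $(2\lambda)^{1/3}H(M,\lambda)$ converges in distribution to $\zeta$.*

### 4.1 LAYER SIZES

**Lemma 11.** *Let $t=\lceil xn\rceil$. If $0<x<\tau$, then $n^{-1/3}S_t\to\infty$ in probability. If $\tau<x<1$, then $(2\varphi(x)/n)^{1/3}S_t\to\zeta$ in distribution. For two distinct values of $x$, the convergence holds jointly, with independent limits.*

*Proof.* We first prove the claims for $Y_t$ in place of $S_t$.

Let $x<\tau$. By (R1), the rate $\mu_r\le\Delta_r/\Delta_{t^*-1}$ is bounded away from $1$ for $t\le r\le(x+\tau)n/2$. Hence $c_t-t=\sum_{r\ge t}(1-\mu_r)=\Omega(n)$. On a typical path $|\xi_t|\le4\delta(n)=o(n)$, so $Y_t=\Omega(n)$.

Let $x>\tau$, and put $M:=\lceil n^{5/6}\rceil$ and $h:=\lceil n^{1/4}\rceil$. On $[t-2M,t+2M]$ the rates equal $1$. The tilts there lie between two numbers $\lambda^-\le\lambda^+$, both asymptotic to $\varphi(x)/n$. By (T2), a typical path descends to height $O(n^{1/6}\log n)\le h$ in each of the windows $[t-2M,t-M]$ and $[t+M,t+2M]$.

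Let $s_1$ be the first time in the left window, and $s_2$ the last time in the right window, at which the height is at most $h$. Condition on $s_1$, $s_2$, and the path outside $(s_1,s_2)$. This imposes nothing on the inside, which is therefore a bridge. Conditionally, we have the stochastic inequalities
$$H(M,\lambda^+)\ \preceq\ Y_t\ \preceq\ h+H(2M,\lambda^-).$$
Both follow from Lemma 5. For the first, condition on the heights at $t\pm M$, lower them to zero, and raise the tilts. For the second, raise the floor and the end heights to $h$ and lower the tilts. This gives $h$ plus a bridge on $[s_1,s_2]$ with end heights zero. That bridge is dominated by the one on $[t-2M,t+2M]$, as one sees by conditioning the latter on its heights at $s_1$ and $s_2$.

By Theorem 10, both bounds have the claimed limit after scaling. They do not depend on the conditioning, and the conditioning determines $Y_{\lceil x'n\rceil}$ for any fixed $x'\ne x$. This gives asymptotic independence.

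To pass to $S_t$, consider a typical path, and let the layer of $v_t$ start at position $s$. Then $S_t=Y_s+1$ and $t-s<S_t$. Since $c_r-r$ is nonincreasing for $r\ge1$, (T1) gives $Y_t\le S_t+4\delta(S_t)$. This settles the case $x<\tau$.

If $x>\tau$, then $s\ge t^*$, for otherwise $t\le N_s\le N_{t^*}\le t^*+4\delta(n)$. So (T1) gives $|Y_t+1-S_t|\le4\delta(S_t)$. As $n^{-1/3}Y_t$ is tight, $n^{-1/3}(S_t-Y_t)\to0$ in probability. ∎

### 4.2 THIN LAYERS

**Lemma 12.** *For every $h\ge1$, the expected number of layers of size at most $h$ is $O(\sqrt{hn})$.*

*Proof.* Put $Q_t:=Y_t+1$. We first show that the number of such layers is always at most
$$2\sqrt h+12\sqrt h\sum_{t=1}^nQ_t^{-3/2}.\tag{9}$$
Split the sequence of layer sizes $r_1,r_2,\dots$ into maximal runs in which each size is more than twice the previous one. A run starting with $r_k\le h$ contains at most $1+\log_2(h/r_k)\le2\sqrt{h/r_k}$ layers of size at most $h$. The first run accounts for the term $2\sqrt h$.

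If a run starts at $k\ge2$, then $r_k\le2r_{k-1}$. Since $N$ is nondecreasing, the $i$th position from the end of layer $k-1$ has $Q_t\le r_k+i$. That layer therefore has at least $r_k/2$ positions with $Q_t\le2r_k$, and it contributes at least $r_k^{-1/2}/6$ to the sum. This proves (9).

It now suffices to show that $\mathbb E\,Q_t^{-3/2}=O(\nu^{-1/2})$ whenever $\nu:=\min\{t,n-t\}$ exceeds a large constant. Put $\ell:=\lfloor\nu^{2/3}\rfloor$ and condition on the heights at $t\pm\ell$. Summation by parts, as in (3), writes the path between these times as a bridge with unit rates and tilts $\lambda_r$. By (R2), $0\le\lambda_r=O(\ell^{-3/2})$. By Lemma 5 we may lower both end heights to zero.

Without the tilts, this bridge is the path of a uniform parking function of length $2\ell$. Its area $\sum_rY_r$ is the total displacement, which has mean $O(\ell^{3/2})$ (Flajolet et al., 1998). By Jensen's inequality, the mean of $\exp(-\sum_r\lambda_rY_r)$ is then $\Omega(1)$. So the tilted bridge has bounded density with respect to the untilted one, and we may drop the tilts.

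By (4), the free walk with unit rates goes from height $y$ to $0$ in $\ell$ steps, staying nonnegative, with probability
$$\beta_\ell(y)=\frac{e\,(y+1)}{\ell+1}\Pr\big(\mathrm{Poisson}(\ell+1)=\ell-y\big)=O\big((y+1)\ell^{-3/2}\big).$$
Moreover, $\beta_\ell(0)=\Theta(\ell^{-3/2})$.

The walk started at zero almost surely becomes negative, and it first does so at step $k+1$ with probability $\beta_k(0)/e$. It therefore survives $\lfloor\ell/2\rfloor$ steps with probability $O(\ell^{-1/2})$. The next $\lceil\ell/2\rceil$ steps lead to any given height with probability $O(\ell^{-1/2})$. Hence the midpoint of the untilted bridge has height $y$ with probability
$$O(1/\ell)\,\beta_\ell(y)/\beta_{2\ell}(0)=O\big((y+1)/\ell\big).$$
Splitting the expectation at $y=\sqrt\ell$ gives $\mathbb E\,Q_t^{-3/2}=O(\ell^{-3/4})=O(\nu^{-1/2})$. ∎

### 4.3 NUMBER OF LAYERS

Fix $\eta>0$, let $g(y):=\min\{1/y,1/\eta\}$, and put
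$$D_\eta:=\int_0^1g\big(n^{-1/3}S_{\lceil xn\rceil}\big)\,dx.$$
Lemma 11 and bounded convergence give the limits of the first two moments of $D_\eta$. They show that
$$D_\eta\ \longrightarrow\ \int_\tau^1\mathbb E\,g\big(\zeta/(2\varphi(x))^{1/3}\big)\,dx\qquad\text{in mean square.}$$
As $\eta\to0$, the right side increases to $\kappa\int_\tau^1(2\varphi(x))^{1/3}dx$, which is finite by (R2).

By (8), the difference $\mathrm{depth}(G)-n^{2/3}D_\eta$ is nonnegative and at most the number of layers smaller than $\eta n^{1/3}$. By Lemma 12, its mean is $O(\sqrt\eta\,n^{2/3})$. Letting $n\to\infty$ and then $\eta\to0$ proves the first claim of Theorem 2. The second is contained in Lemma 11.

*Proof of Corollary 3.* In the first case, $\Delta_t$ is a polynomial of degree $d-1$ in $t\ge1$. Thus $\lambda_t=(d-1)/t+O(t^{-2})$ and $t^*=O(1)$.

In the second case, $u_t=\sum_j\binom{t-1}{j}/\binom{n-1}{j}=n/(n+1-t)$. Thus $\lambda_t=\ln(1+2/(n-t))$ for $t\ge2$, and $t^*\sim n/2$.

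In the third case, $u_t=(1+\gamma/n)^{t-1}$. Thus $\lambda_t=\ln(1+\gamma/n)$ for $t\ge2$, and $t^*\sim n/\gamma$.

In each case (R1)–(R3) hold, and integration gives the table. ∎

## 5 PRACTICE

Corollary 3 shows that a sparse prior need not be shallow. Allowing two parents instead of one raises the depth from order $n^{1/2}$ to order $n^{2/3}$, and any larger fixed bound changes only the constant. Under an indegree bound, a fixed penalty per edge does not affect even that constant.

We have not implemented the sampler, and its constants were chosen to keep the proofs short. With these constants, long jumps would occur only for very large $n$. At moderate sizes, the savings would come from processing one node at a time and truncating the table. Our analysis leaves open whether the logarithmic factors in the preprocessing time can be removed, and how the depth fluctuates around its limit.
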